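# Termination of the cutting-plane algorithms of Gomory, Tuy and Konno is undecidable for mixed zero-one, complementarity and bilinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the classical algorithms that treat a nonconvex program without branching, by alternately computing a stationary point and removing it with an intersection cut. We show that, in exact arithmetic, they can carry out the computation of any counter machine. Their termination is therefore undecidable for rational programs of a fixed dimension, and no computable function of the input length bounds the number of cuts in the runs that stop.

The result is proved for Gomory's mixed-integer algorithm with one zero-one variable and an objective that is not required to be integer, and for Ibaraki's cuts with one complementary pair. It is also proved, for every rational tolerance $\varepsilon>0$, for Tuy's algorithm with a piecewise linear concave objective and for Konno's bilinear algorithm with cuts on one or both sets of variables. It does not depend on starting points, local search procedures or tie-breaking rules.

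**Keywords:** Global optimization, complementarity problems, bilinear programming, cutting planes, undecidability.

## 1 Introduction

A General Linear Complementarity Problem (GLCP) asks for vectors $z$, $w$ and $\xi$ that satisfy

$$w=q+Mz+N\xi,\qquad Cz+D\xi\ge h,\qquad z,w,\xi\ge0,\qquad z^Tw=0. \tag{1}$$

Disjoint bilinear programs and mixed zero-one programs can both be written as the minimization of a linear function on such a set. Fernandes, Friedlander, Guedes and Júdice [7] identified a class of GLCPs that are solved by every stationary point of a smooth merit function. They asked for a nonenumerative algorithm for bilinear programs and NP-hard complementarity problems, and proposed to look for it in a procedure that passes between stationary points, helped by a good choice of starting points.

The oldest procedures of this kind remove the current point by an intersection cut [1] and search again. They are due to Gomory [8] for mixed-integer programs, Tuy [20] for concave programs, Ibaraki [11] for complementarity constraints and Konno [13] for bilinear programs. These cuts remain a starting point for recent methods [17].

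Gomory proved that his algorithm is finite when the objective is required to be integer. Without this hypothesis it may not stop, as follows from an example of Cook, Kannan and Schrijver [4] with two integer variables. Other infinite sequences of cuts are given in [3] for split cuts and in [9] for reverse convex programs, and Zwart [21] showed that Tuy's cone splitting method can cycle. For Tuy's pure cutting-plane algorithm, sufficient conditions for termination appear in [10], and Porembski [16] recorded the general question as unsettled. Finite algorithms have been obtained by changing the cuts [2, 16, 18]. None of these results characterizes the programs on which the original algorithms stop, or bounds the number of cuts for all such programs.

In this paper we prove that no effective characterization and no computable bound exist. For each of the four algorithms and each two-counter machine, we construct rational programs on which a fixed number of cuts performs one step of the machine. The algorithm, run in exact arithmetic, stops if and only if the machine halts. Each cut is made at the only stationary point of the current problem, so no choice of starting points can change the outcome. For Gomory's algorithm one zero-one variable suffices, and it is also undecidable whether the bounds converge to the optimal value. This happens although each of these programs is solved by a single branching.

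The idea of letting an optimization algorithm carry out a computation comes from work on the simplex method [5, 6], where the runs are finite. The simulation of machines by piecewise linear maps is classical [12], and we make the coefficients of such a map positive by a device similar to Turakainen's [19]. To our knowledge, the realization of these iterations by intersection cuts and the resulting undecidability theorems are new.

Section 2 computes the intersection cut for a special family of polytopes, and section 3 uses this family to simulate a counter machine. The algorithms of Gomory and Ibaraki are treated in section 4 and those of Tuy and Konno in section 5. The last section contains some conclusions.

## 2 Intersection cuts and a family of polytopes

Let $\bar p$ be a vertex of a polyhedron in $\mathbb R^d$. A basis for $\bar p$ is a set of $d$ linearly independent constraints that are active at $\bar p$. The vertex is nondegenerate if no other constraint is active. The slacks $\sigma_1,\dots,\sigma_d$ of a basis are affine coordinates on $\mathbb R^d$. The $j$th ray consists of the points with $\sigma_j\ge0$ and $\sigma_i=0$ for $i\ne j$.

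Let $G$ be a closed convex set with $\bar p$ in its interior, and let $\theta_j\in(0,\infty]$ be the supremum of $\sigma_j$ on the part of the $j$th ray that lies in $G$. The intersection cut is

$$\sum_{j=1}^d \sigma_j/\theta_j\ \ge\ 1. \tag{2}$$

We write $e$ for a vector of ones, and inequalities between vectors are componentwise. Given finite sets $\mathcal A,\mathcal B\subset\mathbb R^{2n}$ and a vector $u>0$, let $P(u)$ be the set of points $p=(x,y,t)\in\mathbb R^{2n}\times\mathbb R\times\mathbb R$ such that

$$x\ge tu,\qquad t\ge0,\qquad \alpha^Tx\le y\ \ (\alpha\in\mathcal A),\qquad \beta^Tx\le 1-y\ \ (\beta\in\mathcal B). \tag{3}$$

For $\tau_0>0$, we call a closed convex set $G$ *$\tau_0$-admissible* if

$$\{p:0<y<1,\ 0\le t\le\tau_0\}\subset\operatorname{int}G\qquad\text{and}\qquad G\subset\{p:0\le y\le1\}. \tag{4}$$

The strip $0\le y\le1$ is admissible for every $\tau_0$. The next result gives conditions under which a cut simply overwrites one component of $u$.

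**Theorem 1** *Suppose that the inner product with $u$ has unique maximizers $\alpha$ on $\mathcal A$ and $\beta$ on $\mathcal B$, and that*

$$A=\alpha^Tu>0,\qquad B=\beta^Tu>0,\qquad \alpha+\beta>0 .$$

*Let $\tau=1/(A+B)$. Then $\bar p=(\tau u,\tau A,\tau)$ is the only maximizer of $t$ on $P(u)$, and it is a nondegenerate vertex. If $G$ is $\tau_0$-admissible with $\tau_0\ge\tau$, the cut (2) at $\bar p$ has the following properties.*

*i) If $\alpha_i<0$ and $\alpha_j\beta_j=0$ for all $j\ne i$, the cut is*

$$x_i\ \ge\ t\,(u_i+A/|\alpha_i|).$$

*The same holds with $(\alpha,A)$ and $(\beta,B)$ interchanged.*

*ii) If $\alpha,\beta\ge0$, a point of $P(u)$ satisfies the cut if and only if $t=0$ and $x_j=0$ for all $j$ with $\alpha_j\beta_j>0$.*

**Proof:** The point $\bar p$ is feasible and $0<\tau A<1$. Its active constraints have the slacks

$$\sigma_j=x_j-tu_j\ \ (j\le 2n),\qquad \sigma_{2n+1}=y-\alpha^Tx,\qquad \sigma_{2n+2}=1-y-\beta^Tx .$$

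Extend $\alpha$ by the components $(1,0)$ and $\beta$ by $(0,1)$. Then

$$y=At+\alpha^T\sigma,\qquad 1-y=Bt+\beta^T\sigma, \tag{5}$$

and by addition

$$t/\tau=1-(\alpha+\beta)^T\sigma. \tag{6}$$

Hence $\sigma$ determines $t$, $y$ and $x$, so $\bar p$ is a nondegenerate vertex. Since $\alpha+\beta>0$, it is the only maximizer of $t$.

By (5) and (6), the $j$th ray reaches $t=0$ at $\sigma_j=1/(\alpha_j+\beta_j)$, where $y=\alpha_j/(\alpha_j+\beta_j)$. If $\alpha_j\beta_j=0$, this value of $y$ is $0$ or $1$. By (4) the ray leaves $G$ exactly there, and $1/\theta_j=\alpha_j+\beta_j$.

In case i) this applies to every ray except the $i$th. On that ray,

$$y=A\tau\,[1-(\alpha_i+\beta_i)\sigma_i]-|\alpha_i|\sigma_i .$$

By (5), we have $t>0$ at the point where $y$ vanishes. So the ray leaves $G$ at that point, and

$$1/\theta_i=\alpha_i+\beta_i+|\alpha_i|/(A\tau).$$

By (6) the cut becomes $|\alpha_i|\sigma_i/(A\tau)\ge t/\tau$, which is the stated inequality. The symmetric statement follows by replacing $y$ with $1-y$.

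In case ii), a ray with $\alpha_j\beta_j>0$ reaches $t=0$ at a point with $0<y<1$. This point is interior to $G$, so $1/\theta_j<\alpha_j+\beta_j$. By (6) the cut is

$$t/\tau+\sum_{j:\ \alpha_j\beta_j>0}(\alpha_j+\beta_j-1/\theta_j)\,\sigma_j\ \le\ 0 .$$

All the coefficients are positive and $t,\sigma\ge0$ on $P(u)$, which gives the result. $\square$

As an illustration, take $\mathcal A=\{(2,0),(3,-1)\}$, $\mathcal B=\{(0,2),(-1,3)\}$ and $u=(3,1)$. The successive cuts are

$$x_2\ge9t,\qquad x_1\ge27t,\qquad x_2\ge81t,\qquad\dots$$

and $y$ alternates between $4/5$ and $1/5$. These cuts iterate the map $v\mapsto3v$. We next replace this map by one that executes a program.

## 3 Counter machines and sequences of cuts

A two-counter machine has states $1,\dots,r$, with $r\ge2$, and two counters $c_1,c_2$ holding nonnegative integers. Each state $j<r$ acts on a counter $l(j)$ and is of one of two types.

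i) An *increment* adds one to the counter and moves to a state $j^+$.

ii) A *test* moves to a state $j^0$ if the counter is zero. Otherwise it subtracts one and moves to a state $j^+$.

Let $\mathcal T$ be the set of tests. The halting state $r$ changes nothing, and $r^+=r$. On input $m$ the machine starts in state $1$ with $(c_1,c_2)=(m,0)$. We denote by $T$ the number of steps until it first reaches $r$, with $T=\infty$ if it never does.

We assume throughout that $r$ is first reached from an increment, and only after an odd number of steps. This can be arranged without changing the set of halting inputs: store the parity of the step count in the state, and perform one or two extra increments before halting.

Let $n=2r+4$, and let $\mu\in(0,1)$ be a number to be fixed below. The *code* of a configuration is the vector

$$s=(q_1,\dots,q_r,\ c_1,c_2,\ g,\ o_1,\dots,o_r)\in\mathbb R^{n-1}.$$

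Here $q$ is the unit vector of the current state. We set $o_j=1$ if $j$ is the current state, $j\in\mathcal T$ and $c_{l(j)}=0$, and $o_j=0$ otherwise. Finally,

$$g=q_r-(1+\mu)e^Tq-\sum_{j\in\mathcal T}q_j-c_1-c_2 . \tag{7}$$

In particular $s_{n-1}=o_r=0$.

Let $s^k$ be the code after $k$ steps and $S_k=e^Ts^k$. By (7), a code satisfies $e^Ts=q_r-\mu-\sum_{j\in\mathcal T}(q_j-o_j)$. Hence

$$S_k\in\{-\mu,-1-\mu\}\ \ (k<T),\qquad S_k=1-\mu\ \ (k\ge T),\qquad S_{T-1}=-\mu\ \ (T<\infty). \tag{8}$$

**Lemma 1** *There is a map $\Phi:\mathbb R^{n-1}\to\mathbb R^{n-1}$, independent of the input, such that $s^{k+1}=\Phi(s^k)$. Each $\Phi_i$ is a linear form, or the maximum of two linear forms whose values differ at every code. There is an integer $L\ge1$, independent of $\mu$, that bounds the sum of the absolute values of the coefficients of each form.*

**Proof:** Mark the next code by a hat. Then

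$$\hat q_i=\sum_{j:\ j^+=i}(q_j-o_j)+\sum_{j\in\mathcal T:\ j^0=i}o_j,\qquad
\hat c_l=c_l+\sum_{j\text{ increments }l}q_j-\sum_{j\text{ tests }l}(q_j-o_j).$$

These are linear forms in $s$, and so is $\hat g$ by (7). For $j\notin\mathcal T$ we have $\hat o_j=0$, and for $j\in\mathcal T$

$$\hat o_j=\max\{0,\ 2\hat q_j-2\hat c_{l(j)}-e^T\hat q\}.$$

At a code, the second argument is an odd integer and so is not zero. All the coefficients are affine in $\mu$, hence bounded for $\mu\in(0,1)$. $\square$

We now fix the constants

$$\mu=\frac1{8Ln},\qquad \Lambda=4Ln^2,\qquad \omega=\frac{\Lambda-\Lambda^{-1}}{n},\qquad \nu=\frac1{(n+1)\Lambda^2},\qquad \delta=\frac1{5n^2\Lambda^2}.$$

Note that $n\ge8$ and $3Ln<\omega<\Lambda/n$. Define $F:\mathbb R^n\to\mathbb R^n$ by

$$F_n(v)=\Lambda v_n+2L\sum_{j<n}(v_j-v_n),$$

$$F_i(v)=F_n(v)+\Phi_i(v_1-v_n,\dots,v_{n-1}-v_n)\qquad(i<n).$$

Then $F_i(v)=\max\{a^Tv:a\in\mathcal C_i\}$, where $\mathcal C_i$ has one or two elements. Each of them satisfies

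$$L\le a_j\le3L\ \ (j<n),\qquad e^Ta=\Lambda,\qquad a_n>0. \tag{9}$$

Let

$$b_0=m+4,\qquad b_{k+1}=\Lambda b_k+2LS_k,\qquad v^k=b_ke+(s^k,0). \tag{10}$$

Then $v^{k+1}=F(v^k)$. Since $|S_k|\le2$, induction gives $b_k\ge4$ and $b_{k+1}\ge\Lambda(b_k-1)\ge\frac34\Lambda b_k$. In particular $b_k\ge m+k+4$. The components of $s^k$ are at least $-(m+k+3)$, so $v^k>0$.

In two steps of the machine, no component of the code changes by more than $4$. Therefore, for $k\ge1$,

$$\Delta_k:=b_{k+1}-b_{k-1}\ge2\Lambda,\qquad |v^{k+1}_j-v^{k-1}_j-\Delta_k|\le4\quad(j=1,\dots,n). \tag{11}$$

In particular $v^{k+1}>v^{k-1}$.

The cuts will read $v^k$ and replace $v^{k-1}$ by $v^{k+1}$, one component at a time. The intermediate vectors are

$$v^{k,i}=(v^{k+1}_1,\dots,v^{k+1}_{i-1},\ v^{k-1}_i,\dots,v^{k-1}_n),\qquad i=1,\dots,n+1 .$$

The order of the replacements is controlled by the following linear forms in $(v,\tilde v)\in\mathbb R^n\times\mathbb R^n$:

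$$\begin{aligned}
\ell_0(v,\tilde v)&=\omega\, e^Tv,\\
\ell_{j,a}(v,\tilde v)&=(n+1-j)(a^Tv-\tilde v_j)\qquad(j=1,\dots,n,\ a\in\mathcal C_j),\\
\ell_*(v,\tilde v)&=\omega\, e^Tv+\nu\,\varphi(v,\tilde v),
\end{aligned} \tag{12}$$

where

$$\varphi(v,\tilde v)=v_{n-1}+\Lambda e^T\tilde v-(n+1)\Lambda^2v_n .$$

All the coefficients of $\ell_*$ are positive, since that of $v_n$ is $\omega-1$.

**Lemma 2** *Let $k$ and $i$ be integers with $1\le k\le T$ and $1\le i\le n$. At each of the following two points, exactly one of the forms (12) has the largest value.*

*i) At $(v^k,v^{k,i})$ it is $\ell_0$ if $(k,i)=(T,n)$. Otherwise it is the form $\ell_{i,a}$ with $a^Tv^k=v^{k+1}_i$.*

*ii) At $(v^{k,i},v^k)$ it is $\ell_*$ if $(k,i)=(T,n)$. Otherwise it is $\ell_0$.*

**Proof:** i) For $j<i$ we have $\ell_{j,a}\le0<\ell_0$. For $j\ge i$, by Lemma 1, a single $a\in\mathcal C_j$ maximizes $\ell_{j,a}$, with value

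$$\rho_j=(n+1-j)(v^{k+1}_j-v^{k-1}_j).$$

By (11),

$$\rho_j-\rho_{j+1}\ge\Delta_k-8n\ge\Lambda\quad(j<n),\qquad \rho_n=\Delta_k. \tag{13}$$

Now $\ell_0=(\Lambda-\Lambda^{-1})b_k+\omega S_k$, and $b_{k-1}=(b_k-2LS_{k-1})/\Lambda$ by (10). Hence the terms in $b_k$ cancel in the difference

$$\ell_0-\rho_n=(\omega-2L)S_k-2LS_{k-1}/\Lambda .$$

The first term has absolute value at least $2Ln\mu=1/4$, and the second at most $1/n^2$. So the difference has the sign of $S_k$, which is negative for $k<T$ and positive for $k=T$. It is also less than $\Lambda$, so (13) gives $\ell_0<\rho_j$ for $j<n$.

It remains to show that $\ell_*<\ell_0$. We have

$$e^Tv^{k,i}\le e^Tv^{k+1}=n\Lambda b_k+2LnS_k+S_{k+1}\le n\Lambda b_k+\Lambda .$$

Therefore $\varphi(v^k,v^{k,i})\le b_k+\Lambda^2-\Lambda^2b_k<0$.

ii) The vector $v^{k,i}-v^{k-1}$ is nonnegative and its last component is zero. Moreover $a^Tv^{k-1}\le v^k_j$ for $a\in\mathcal C_j$. So by (9),

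$$\ell_{j,a}\le n\,a^T(v^{k,i}-v^{k-1})\le3Ln\,e^Tv^{k,i}<\ell_0 .$$

The largest form is thus determined by the sign of $\varphi(v^{k,i},v^k)$. For $i=n$, (10) gives

$$\varphi=b_{k+1}+\Lambda(nb_k+S_k)-(n+1)\Lambda^2b_{k-1}=2L(n+1)\Lambda S_{k-1}+(\Lambda+2L)S_k .$$

By (8) this is negative for $k<T$. For $k=T$ it exceeds $\Lambda(1-\mu-\frac12)>0$. In both cases it is less than $2\Lambda$.

For $i<n$ the term $b_{k+1}$ is replaced by $b_{k-1}$. This lowers the value by $\Delta_k\ge2\Lambda$ and makes it negative. $\square$

Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$, and identify linear forms in $x$ with their coefficient vectors. In (3) we take

$$\mathcal A=\{\ell_0(x',x''),\ \ell_{j,a}(x',x'')\},\qquad \mathcal B=\{\ell_0(x'',x'),\ \ell_{j,a}(x'',x'),\ \ell_*(x'',x')\},$$

where $j$ and $a$ range as in (12). Define

$$P_m=P\big((v^1,v^0)\big).$$

On this set $x\ge0$ and $\omega e^Tx'\le y\le1-\omega e^Tx''$. So $P_m$ is a rational polytope in the strip $0\le y\le1$. Its number of constraints depends only on the machine, and the input $m$ enters only through $2n$ coefficients of $t$. Let $\tau_0$ be the maximum of $t$ on $P_m$.

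**Theorem 2** *Starting from $P_m$, repeatedly maximize $t$ and add the intersection cut of a $\tau_0$-admissible set, which may change from one iteration to the next. Then the following hold.*

*i) In each of the first $nT$ iterations, the maximizer is unique, is a nondegenerate vertex, and satisfies $t>0$ and $e^Tx'>\delta$.*

*ii) Every cut before the $nT$th has the form $x_j\ge ct$ with $c>0$.*

*iii) If $T<\infty$, the $nT$th cut leaves exactly the points of $P_m$ with $t=0$ and $x'=0$. If $T=\infty$, the maximum of $t$ tends to zero.*

**Proof:** Let

$$u^{k,i}=(v^k,v^{k,i})\ \text{ for odd }k,\qquad u^{k,i}=(v^{k,i},v^k)\ \text{ for even }k.$$

Then $P_m=P(u^{1,1})$ and $u^{k,n+1}=u^{k+1,1}$. We show by induction that, for $k\le T$ and $i\le n$, the polytope of iteration $n(k-1)+i$ is $P(u^{k,i})$.

Suppose that $(k,i)\ne(T,n)$ and $k$ is odd. By Lemma 2 the maximizers in Theorem 1 are unique and given by

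$$\alpha^Tx=(n+1-i)(a^Tx'-x''_i),\qquad \beta^Tx=\omega e^Tx'' .$$

Their values are positive, and $\alpha+\beta>0$ because $a>0$ and $\omega>n$. Case i) of Theorem 1 gives the cut

$$x''_i\ \ge\ t\,a^Tv^k=t\,v^{k+1}_i .$$

The former constraint $x''_i\ge t\,v_i^{k-1}$ becomes redundant. It is inactive at every remaining point with $t>0$, so it does not affect nondegeneracy. The new polytope is $P(u^{k,i+1})$. For even $k$ we have $k\ne T$, and the same argument applies with $x',x''$ and $\alpha,\beta$ interchanged.

Suppose that $(k,i)=(T,n)$. Then $k$ is odd, and by Lemma 2

$$\alpha^Tx=\omega e^Tx',\qquad \beta^Tx=\ell_*(x'',x').$$

Thus $\alpha\ge0$ and $\beta>0$, and $\alpha_j\beta_j>0$ exactly for the components of $x'$. Case ii) of Theorem 1 shows that the cut leaves the points with $t=0$ and $x'=0$. The earlier cuts remove no point of $P_m$ with $t=0$. This proves the first part of iii). The second follows from $\tau\le1/(\omega e^Tv^k)$.

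Finally, let $\Gamma=n\Lambda$. By (9), $e^TF(v)\le\Gamma e^Tv$ for $v>0$. Since $v^{k-1}\le v^{k,i}\le v^{k+1}$, the ratio $e^Tv^{k,i}/e^Tv^k$ lies between $1/\Gamma$ and $\Gamma$. No coefficient in (12) exceeds $\Gamma$, so $1/\tau\le2\Gamma e^Tu^{k,i}$. Hence the maximizer satisfies

$$e^Tx'\ \ge\ \frac1{2\Gamma(\Gamma+1)}\ >\ \delta. \qquad\square$$

## 4 Application to Mixed Zero-One Programming and to the GLCP

Consider the maximization of a linear function on a polytope, where one variable $y$ must belong to $\{0,1\}$ and the others are continuous. Gomory's mixed-integer algorithm [8] repeats the following steps.

1. Find an optimal vertex of the current linear relaxation and a basis for it. Stop if its value $\bar y$ is $0$ or $1$.
2. Write the row of $y$ as $y=\bar y-\sum_j\bar a_j\sigma_j$ and add the cut

$$\sum_j\max\Big\{\frac{\bar a_j}{\bar y},\ \frac{-\bar a_j}{1-\bar y}\Big\}\,\sigma_j\ \ge\ 1. \tag{14}$$

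This is the cut (2) for the strip $0\le y\le1$.

Ibaraki's cut [11] applies to a violated complementarity condition $zw=0$. If the two rows are $z=\bar z-\sum_j\bar a_j\sigma_j$ and $w=\bar w-\sum_j\bar b_j\sigma_j$, the cut is

$$\sum_j\max\{\bar a_j/\bar z,\ \bar b_j/\bar w\}\,\sigma_j\ge1 .$$

By Ibaraki's algorithm we mean the above iteration with this cut, stopped when $zw=0$. For $z=y$ and $w=1-y$ the two algorithms coincide.

We apply them to the program

$$\begin{array}{ll}\text{Maximize}& t-\eta\\ \text{subject to}&(x,y,t)\in P_m\\ & e^Tx'\ge\delta(1-\eta),\quad 0\le\eta\le1\\ & y(1-y)=0 .\end{array} \tag{15}$$

It has $4r+11$ variables, and its constraints form a GLCP with one complementary pair.

**Theorem 3** *The optimal value of (15) is $-1$. Whichever optimal vertices and bases are chosen, the algorithms of Gomory and Ibaraki behave as follows.*

*i) If $T<\infty$, they stop at an optimal solution after exactly $nT$ cuts.*

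*ii) If $T=\infty$, they never stop, and the values of the relaxations are positive and converge to $0$.*

**Proof:** If $y=0$, the constraint $\ell_0(x',x'')\le y$ gives $x'=0$. If $y=1$, the constraint $\ell_*(x'',x')\le1-y$ gives $x=0$. In both cases $t=0$ and $\eta=1$. The point $(x,y,t,\eta)=(0,0,0,1)$ is feasible, so the optimal value is $-1$.

Suppose that fewer than $nT$ cuts have been added and that they are those of Theorem 2 for the strip. Let $\bar p$ be the next maximizer in that theorem. Since $e^Tx'>\delta$ at $\bar p$, the point $(\bar p,0)$ is the only optimal solution of the relaxation. It is nondegenerate, its active constraints being those of $\bar p$ and $\eta\ge0$. The variable $\eta$ does not occur in the row of $y$, so (14) is the next cut of Theorem 2. By induction the algorithm generates all these cuts, and ii) follows.

If $T<\infty$, the feasible set after $nT$ cuts is described by

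$$t=0,\quad x'=0,\quad \eta=1,\quad x''\ge0,\quad y\ge0,\quad \beta^T(0,x'')\le1-y\ \ (\beta\in\mathcal B).$$

At a point of this set with $0<y<1$, the nonzero vector $(x'',1-y)$ can be multiplied by any factor close to one without losing feasibility. Hence every vertex has $y\in\{0,1\}$, and the algorithm stops. $\square$

## 5 Application to Concave and Bilinear Programming

Tuy's algorithm [10, 20] minimizes a concave function $f:\mathbb R^d\to\mathbb R$ on a polytope, with a tolerance $\varepsilon>0$. It repeats the following steps.

1. Find a vertex of the current polytope that is a local minimizer, either in the usual sense or among its adjacent vertices. Let $\gamma$ be the least value of $f$ found so far.
2. Add the cut (2) for $G=\{p:f(p)\ge\gamma-\varepsilon\}$. Stop if the polytope becomes empty.

Fix a rational $\varepsilon>0$ and let

$$Q_m=\{p\in P_m:e^Tx'\ge\delta\},\qquad \lambda=2\tau_0+\varepsilon,\qquad K=\frac{2\lambda}{\nu\delta},$$

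$$z_1(p)=Ky+t,\qquad z_2(p)=K(1-y)+t,\qquad w_1(p)=w_2(p)=\lambda-t .$$

The constraints given by $\ell_0$ and $\ell_*$ imply $y\ge\nu\delta$ and $1-y\ge\nu\delta$ on $Q_m$. Hence

$$z_l\ge2\lambda>w_l>0\quad\text{on }Q_m,\qquad l=1,2. \tag{16}$$

By Theorem 2, the additional constraint $e^Tx'\ge\delta$ changes none of the maximizers or cuts in that theorem, and the $nT$th cut makes the polytope empty.

Consider the concave program

$$\text{Minimize }\ f=\min\{z_1,w_1\}+\min\{z_2,w_2\}\quad\text{subject to }\ p\in Q_m. \tag{17}$$

If $(z_1,z_2)$ are used as variables in place of $(y,t)$, then $Q_m$ is the set of linear constraints of a GLCP with two complementary pairs. The function $f$ is the merit function behind the bilinear formulation used in [7, 14]. By (16) this GLCP has no solution, and the algorithm certifies this if it stops.

**Theorem 4** *Every run of Tuy's algorithm on (17) with tolerance $\varepsilon$ stops after exactly $nT$ cuts if $T<\infty$, and is infinite if $T=\infty$.*

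**Proof:** By (16), $f=2(\lambda-t)$ on $Q_m$. So Step 1 can only return a maximizer of $t$ on the current polytope. From the first iteration on, $\gamma=2(\lambda-\tau_0)$ and $\gamma-\varepsilon=\lambda$. On the whole space,

$$f=\min\{K+2t,\ \ \lambda+Ky,\ \ \lambda+K(1-y),\ \ 2\lambda-2t\}.$$

Thus $f>\lambda$ if $0<y<1$ and $0\le t\le\tau_0$, while $f<\lambda$ if $y\notin[0,1]$. So $G$ is $\tau_0$-admissible, and Theorem 2 applies. $\square$

Konno's algorithm [13] minimizes a bilinear function $H$, which may include linear terms, on a product $X\times Y$ of polytopes. Each iteration finds a pair of vertices that is stationary, meaning that each is optimal when the other is held fixed. It updates the best value $\gamma$ and cuts $X$ at its vertex with the set

$$G=\{\xi:\ H(\xi,\tilde\xi)\ge\gamma-\varepsilon\ \text{ for all }\tilde\xi\text{ in the current }Y\}.$$

The set $Y$ may be cut in the same way. We allow each iteration to cut either set, or both in succession. We also allow any further local optimality test in the choice of the stationary pair. The algorithm stops when one of the two sets is empty.

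Since either set may be cut, we place a copy of the computation in each. Let $\pi=\tau_0+\varepsilon/2$ and

$$X=Y=\{(p,\zeta):\ p\in Q_m,\ \ \zeta\in\mathbb R^2,\ \ \zeta\ge0,\ \ t+\pi(\zeta_1+\zeta_2)\le\pi\}.$$

Consider the disjoint bilinear program

$$\begin{array}{ll}\text{Minimize}& H=-t-\tilde t+\displaystyle\sum_{l=1}^2\Big[\tilde\zeta_l\,(z_l(p)-\lambda)+\zeta_l\,(z_l(\tilde p)-\lambda)\Big]\\ \text{subject to}&(p,\zeta)\in X,\quad(\tilde p,\tilde\zeta)\in Y .\end{array} \tag{18}$$

The matrix of its bilinear part has rank at most four.

**Theorem 5** *In every run of Konno's algorithm on (18) with tolerance $\varepsilon$, the program of each iteration has exactly one stationary pair. If $T<\infty$, the run stops when one of the two sets receives its $nT$th cut. If $T=\infty$, the run is infinite.*

**Proof:** Suppose that each set has received an initial part of the sequence of cuts of Theorem 2, with fewer than $nT$ cuts. We show that the next cut on $X$ continues this sequence. The argument for $Y$ is the same.

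By (16), the coefficients of $\zeta$ and $\tilde\zeta$ in $H$ are positive at every feasible point. Setting either vector to zero preserves feasibility. So a stationary pair has $\zeta=\tilde\zeta=0$, and then $p$ and $\tilde p$ must maximize $t$ and $\tilde t$. This pair is unique by Theorem 2, and it is a global minimizer of the current program. In particular $\gamma=-2\tau_0$ and $\gamma-\varepsilon=-\lambda$ throughout the run.

Let $(\bar p,0)$ be the resulting vertex of $X$. Since $t\le\tau_0<\pi$, it is nondegenerate. Its rays are those of $\bar p$, on which $\zeta=0$, and two rays on which only a component of $\zeta$ increases. On the last two, $H$ increases for every fixed point of $Y$. They never leave $G$, so $\zeta$ does not occur in the cut. It remains to prove that

$$G_0=\{p:(p,0)\in G\}$$

is $\tau_0$-admissible.

Let $\zeta=0$, $0<y<1$ and $0\le t\le\tau_0$. Every point of $Y$ satisfies $0\le\tilde t\le\pi(1-\tilde\zeta_1-\tilde\zeta_2)$. Hence

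$$H\ \ge\ -t+\min\{-\pi,\ z_1(p)-\lambda,\ z_2(p)-\lambda\}=\min\{-t-\pi,\ Ky-\lambda,\ K(1-y)-\lambda\}>-\lambda .$$

The minimum of $H$ over $Y$ is continuous in $p$, so $p$ is interior to $G_0$.

Let $p^0$ be obtained from the first maximizer of Theorem 2 by replacing $t$ with zero. It belongs to $Q_m$ and strictly satisfies every cut of the form $x_j\ge ct$. So the current $Y$ contains $(p^0,(1,0))$ and $(p^0,(0,1))$. Against these two points, the values of $H$ at $(p,0)$ are $Ky-\lambda$ and $K(1-y)-\lambda$. Hence $G_0$ lies in the strip $0\le y\le1$. The result follows by induction from Theorem 2. $\square$

Some versions of these two algorithms stop as soon as no feasible point satisfies the new cut strictly. The point $p^0$ shows that this test does not succeed before the $nT$th cut, so Theorems 4 and 5 hold for them too.

Minsky [15, Chapter 14] showed that there is a two-counter machine for which the set of inputs $m$ with $T<\infty$ is complete among the recursively enumerable sets, and in particular undecidable. We apply the three preceding theorems to this machine.

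**Corollary 1** *Fix a rational $\varepsilon>0$. For each of the four algorithms, run in exact arithmetic, there is a computable sequence of rational programs of the corresponding form (15), (17) or (18), with a fixed number of variables and constraints, such that:*

*i) on each program either every run stops or none does, and deciding whether the runs stop is complete for the recursively enumerable sets;*

*ii) no computable function of the input length bounds the number of cuts in the runs that stop.*

*Furthermore, no algorithm computes, for every program (15) of the sequence, the final or limiting value of the relaxations with an error less than $1/2$.*

**Proof:** All the data are rational and computable from $m$, and the dimensions depend only on the machine. Statement i) follows from Theorems 3, 4 and 5. A run that stops makes at least $nT$ cuts, so a bound as in ii) would bound every finite $T$ and decide whether the machine halts. Finally, by Theorem 3 the value in the last statement is $-1$ if the machine halts and $0$ otherwise. $\square$

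## 6 Conclusions

We have shown that removing stationary points by intersection cuts can carry out arbitrary computations. For the four algorithms studied here, no decidable condition on the data is both necessary and sufficient for termination, even in a fixed dimension. Better starting points or a better local solver cannot change this, because every cut is made at the only stationary point available.

The results concern these algorithms in exact arithmetic and on specially constructed data. They do not apply to the finite methods of [2, 16, 18], which use other cuts, and they do not rule out the nonenumerative algorithm sought in [7]. Our proofs also leave open whether termination is undecidable for Tuy's algorithm with a concave quadratic objective, or with the merit function of a linear complementarity problem without side constraints.

## References

[1] E. Balas, *Intersection cuts – a new type of cutting planes for integer programming*, Operations Research, 19 (1971), pp. 19–39.

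[2] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0–1 programs*, Mathematical Programming, 58 (1993), pp. 295–324.

[3] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, *Split cuts in the plane*, arXiv:2003.05022, 2020.

[4] W. Cook, R. Kannan, and A. Schrijver, *Chvátal closures for mixed integer programming problems*, Mathematical Programming, 47 (1990), pp. 155–174.

[5] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, ACM Transactions on Algorithms, 15 (2018), article 5.

[6] J. Fearnley and R. Savani, *The complexity of the simplex method*, in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, pp. 201–208.

[7] L. Fernandes, A. Friedlander, M. Guedes, and J. Júdice, *Solution of a general linear complementarity problem using smooth optimization and its application to bilinear programming and LCP*, Applied Mathematics and Optimization, 43 (2001), pp. 1–19.

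[8] R. Gomory, *An algorithm for the mixed integer problem*, Report RM-2597, The RAND Corporation, 1960.

[9] T. Gurlitz and S. Jacobsen, *On the use of cuts in reverse convex programs*, Journal of Optimization Theory and Applications, 68 (1991), pp. 257–274.

[10] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, Springer-Verlag, Berlin, 1993.

[11] T. Ibaraki, *The use of cuts in complementary programming*, Operations Research, 21 (1973), pp. 353–359.

[12] P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoretical Computer Science, 132 (1994), pp. 113–128.

[13] H. Konno, *A cutting plane algorithm for solving bilinear programs*, Mathematical Programming, 11 (1976), pp. 14–27.

[14] O. Mangasarian, *The linear complementarity problem as a separable bilinear program*, Journal of Global Optimization, 6 (1995), pp. 153–161.

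[15] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[16] M. Porembski, *Finitely convergent cutting planes for concave minimization*, Journal of Global Optimization, 20 (2001), pp. 109–132.

[17] Z. Qu, T. Zeng, and Y. Lou, *Globally solving concave quadratic program via doubly nonnegative relaxation*, arXiv:2302.05930, 2023.

[18] H. Sherali and C. Shetty, *A finitely convergent algorithm for bilinear programming problems using polar cuts and disjunctive face cuts*, Mathematical Programming, 19 (1980), pp. 14–31.

[19] P. Turakainen, *Generalized automata and stochastic languages*, Proceedings of the American Mathematical Society, 21 (1969), pp. 303–309.

[20] H. Tuy, *Concave programming under linear constraints*, Soviet Mathematics, 5 (1964), pp. 1437–1440.

[21] P. Zwart, *Nonlinear programming: counterexamples to two global optimization algorithms*, Operations Research, 21 (1973), pp. 1260–1266.
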